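\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Local Stability of Moving-Mass Oscillation
Damping under a Gain Ratio Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary stability proof for the controller of
Kim et al.\ (2018), which damps a hanging manipulation platform with two
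moving masses. As in the original argument, the inertial coupling is assumed
invertible and the center-of-mass gains are scalar. Local exponential
stability is obtained whenever the ratio of proportional to derivative gain
is at least as large for the center of mass as for the moving masses. The
proof applies the Routh--Hurwitz test to one scalar cubic and needs no
separation of time scales. The original hypothesis, that the gains are large
and well separated, is shown to be insufficient by itself. For general
positive definite gain matrices and invertible coupling, local stability is
also decided when the center-of-mass gains are scaled up together, apart from
borderline cases.
\end{abstract}

\begin{keyword}
Under-actuated system, exponential stability, partial feedback linearization,
Routh--Hurwitz criterion
\end{keyword}

\end{frontmatter}

\section{Introduction}

A manipulator that hangs from a helicopter or a crane can work in places
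that the carrier cannot safely approach. The price is that its platform
swings. \cite{kim} proposed to remove the swing with two masses that slide
on the platform. Since roll and pitch have no actuators, the same two inputs
must level the platform and bring the masses to rest.

Several approaches to such under-actuated problems are available.
\cite{spong} used partial feedback linearization (PFL) to assign the
acceleration of the actuated coordinates, which leaves the internal dynamics
to be analyzed. \cite{romero} constructed Lyapunov functions from passive
outputs. However, they require an inertia matrix that is independent of the
actuated coordinates, and this fails for moving masses. \cite{kim} combined
PFL with PD feedback of the center of mass (CoM) and of the mass positions.
Their Theorem~2 asserts exponential stability for large gains with the CoM
gains dominant. It is supported by a sketch with two singular perturbation
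arguments, and we know of no other proof. \cite{das} studied a related PFL
controller for a suspended multirotor, and checked its stability by computing
the eigenvalues of a planar model numerically.

In this paper, both singular perturbation arguments are replaced by one
observation: each eigenvalue of the coupled CoM and mass dynamics solves a
real cubic whose Routh--Hurwitz inequality can be read off from the gains.
Like the original sketch, the proof is local, assumes invertible inertial
coupling, and takes scalar CoM gains. It also settles what ``large'' has to
mean. The assertion of \cite{kim} is then true if the proportional CoM gain
is chosen last, above an explicit threshold. If it is read as covering
\emph{all} large and well-separated gains, it is false, so a condition of
this kind cannot be avoided.

The control law and the CoM coordinates are due to \cite{kim}, and the tools
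are classical. Pairing an eigenvalue equation with its eigenvector is standard
for damped vibrations \citep{lancaster}; see also
\citet[Lemma~21.103]{fisk}. The auxiliary vector in the proof is a flat output
of the linearized plant in the sense of \cite{fliess}. The test for cubics
goes back to \cite{maxwell}.

Section~\ref{sec:model} derives the linearized closed loop and shows by
example that large gains can fail. Section~\ref{sec:main} contains the
stability proof. Section~\ref{sec:general}, on which that proof does not
depend, treats matrix CoM gains and the sharpness of the gain condition.
Conclusions are drawn in Section~\ref{sec:conclusion}.

\section{System Model and Stability Problem}
\label{sec:model}

\subsection{Closed-loop system and stability goal}

The model is that of \cite{kim}. The platform rotates without friction about
a fixed suspension point, with roll and pitch
$\boldsymbol{\phi}\in\mathbb{R}^2$ and yaw $\gamma$. It carries moving masses
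with coordinates $\q_m\in\mathbb{R}^2$ and an arm with coordinates
$\q_r\in\mathbb{R}^n$. Every coordinate except $\boldsymbol{\phi}$ is
actuated. The \emph{target} is the state of rest with
\[
\boldsymbol{\phi}=\bzero,\quad \gamma=\gamma^{des},\quad
\q_m=\q_m^*,\quad \q_r=\q_r^{des},
\]
where $\q_m^*$ places the overall CoM directly below the suspension point, at
a depth $\ell>0$.

Let $\x_c\in\mathbb{R}^2$ be the horizontal position of the CoM relative to
the suspension point. At the target, roll and pitch move the CoM in
independent horizontal directions. Hence $(\x_c,\gamma,\q_m,\q_r)$ are local
coordinates, and no input enters the Lagrange equation of $\x_c$. Let
$\bar\M$ be the inertia matrix in these coordinates, with blocks
$\bar\M_{cc}$ for $(\x_c,\x_c)$ and $\bar\M_{cm}$ for $(\x_c,\q_m)$. By means
of PFL, the controller imposes
\begin{align}
\ddot\gamma&=-D_\gamma\dot\gamma-K_\gamma(\gamma-\gamma^{des}),
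\label{eq:yaw}\\
\ddot\q_r&=-\D_r\dot\q_r-\K_r(\q_r-\q_r^{des}),
\label{eq:arm}\\
\ddot\w&=\D\big(\bar\M_{cm}^T(\D_c\dot\x_c+\K_c\x_c)
-\D_m\dot\w-\K_m\w\big),
\label{eq:law}
\end{align}
where $\w=\q_m-\q_m^*$. The following conventions are used throughout.
\begin{itemize}
\item All gains are constant, symmetric and positive definite.
\item $\M_0$ and $\N$ are the values of $\bar\M_{cc}$ and $\bar\M_{cm}$ at the
target. Thus $\M_0$ is positive definite.
\item $(\cdot)^H$ is the conjugate transpose, and
$\mathbf{A}\succeq\mathbf{B}$ means that $\mathbf{A}-\mathbf{B}$ is positive
semidefinite.
\end{itemize}
We assume that $\N$ is invertible. The sketch in \cite{kim} needs this too,
because it inverts $\bar\M_{cm}\bar\M_{cm}^T$; see also
Remark~\ref{rem:coupling}.

The goal is local exponential stability of the target. A global result is
impossible, since the configuration with the platform turned upside down and
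$\w=\bzero$ is also an equilibrium.

\subsection{Linearization at the target}

We rely on Lyapunov's indirect method
\citep[Theorem~4.7 and Corollary~4.3]{khalil}.

\begin{thm}
\label{thm:indirect}
An equilibrium of a continuously differentiable autonomous system is locally
exponentially stable if and only if every eigenvalue of the Jacobian there has
negative real part. It is unstable if some eigenvalue has positive real part.
\end{thm}

The distance $\rho$ from the suspension point to the CoM depends only on
$\q_m$ and $\q_r$. With total mass $m$ and gravitational acceleration $g$, the
potential energy is therefore $-mg\sqrt{\rho^2-|\x_c|^2}$. To first order, its
gradient in $\x_c$ is $\kappa\x_c$, where $\kappa=mg/\ell$. The Coriolis and
centrifugal terms are quadratic in the velocities and drop out.

The yaw and arm errors obey the autonomous, exponentially stable linear
equations (\ref{eq:yaw})--(\ref{eq:arm}). So the Jacobian of the whole closed
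loop is block triangular, and its remaining eigenvalues are those of
\begin{align*}
\M_0\ddot\x_c+\N\ddot\w+\kappa\x_c&=\bzero,\\
\D^{-1}\ddot\w+\D_m\dot\w+\K_m\w&=\N^T(\D_c\dot\x_c+\K_c\x_c).
\end{align*}
They are the numbers $s\in\mathbb{C}$ for which
\begin{align}
s^2(\M_0\x+\N\w)+\kappa\x&=\bzero,
\label{eq:mode1}\\
(s^2\D^{-1}+s\D_m+\K_m)\w&=\N^T(s\D_c+\K_c)\x
\label{eq:mode2}
\end{align}
have a nonzero solution $(\x,\w)\in\mathbb{C}^2\times\mathbb{C}^2$.

\subsection{Motivating example using large gains}

Theorem~2 of \cite{kim} asks only for sufficiently large gains with
$\D_c,\K_c\gg\D_m,\K_m$. Consider the normalized data $\M_0=\N=\I$,
$\kappa=1$, and the gains
\begin{align}
\D=\D_m=L\I,\quad \K_m=2L\I,\quad \D_c=\K_c=\mu\I .
\label{eq:bad}
\end{align}
On each axis, the characteristic polynomial is
\[
\sum_{i=0}^4 b_is^i=(s^2/L+Ls+2L)(s^2+1)+\mu s^2(s+1).
\]
Its third Hurwitz determinant must be positive for exponential stability,
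but it equals
\[
b_1b_2b_3-b_0b_3^2-b_4b_1^2=\mu\big(1-L(L+\mu)\big).
\]
This is negative for all $L\ge1$ and $\mu>0$, however large $L$ and $\mu/L$
are. Remark~\ref{rem:sharp} will show that the gains (\ref{eq:bad}) with large
$\mu$ fail on every platform with invertible $\N$. The cause is that the ratio
of proportional to derivative gain is $1$ for the CoM and $2$ for the masses.

\section{Stability of Oscillation Damping Control via a Cubic Equation}
\label{sec:main}

The example suggests ordering the two ratios the other way, and this turns out
to be enough. Recall the Routh--Hurwitz test for degree at most three
\citep[Chapter~XV]{gantmacher}: if $a_0,a_1,a_2>0$, $a_3\ge0$ and
$a_1a_2>a_0a_3$, then every root of $a_3s^3+a_2s^2+a_1s+a_0$ has negative real
part.

\begin{thm}
\label{thm:main}
Let $\N$ be invertible, $\D_c=d_c\I$ and $\K_c=k_c\I$. If
\begin{align}
k_c\D_m\succeq d_c\K_m,
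\label{eq:ratio}
\end{align}
then the target is locally exponentially stable under
(\ref{eq:yaw})--(\ref{eq:law}). In particular, $\x_c\to\bzero$,
$\q_m\to\q_m^*$ and $\boldsymbol{\phi}\to\bzero$ exponentially from all nearby
initial states.
\end{thm}

{\bf Proof.} Suppose that (\ref{eq:mode1})--(\ref{eq:mode2}) have a nonzero
solution with $\re s\ge0$. Then $\w\ne\bzero$, since otherwise
(\ref{eq:mode2}) would give $\x=\bzero$ as well.

Put $\vv=-(\M_0\x+\N\w)/\kappa$. Equation (\ref{eq:mode1}) says that
$\x=s^2\vv$, so
\[
\w^H\N^T\x=-(\M_0\x+\kappa\vv)^H\x=-\x^H\M_0\x-\kappa s^2|\vv|^2 .
\]
Multiplying (\ref{eq:mode2}) by $\w^H$ therefore gives
$a_3s^3+a_2s^2+a_1s+a_0=0$, where
\begin{align*}
a_3&=d_c\,\kappa|\vv|^2,\\
a_2&=k_c\,\kappa|\vv|^2+\w^H\D^{-1}\w,\\
a_1&=d_c\,\x^H\M_0\x+\w^H\D_m\w,\\
a_0&=k_c\,\x^H\M_0\x+\w^H\K_m\w .
\end{align*}
Here $a_3\ge0$ and $a_0,a_1,a_2>0$. With $\lambda=k_c/d_c$, we have
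$a_2>\lambda a_3$ by inspection and $\lambda a_1\ge a_0$ by (\ref{eq:ratio}).
Hence $a_1a_2>a_0a_3$, which forces $\re s<0$, a contradiction.
Theorem~\ref{thm:indirect} completes the proof. \QEDA

Two remarks relate the hypotheses to those of the original statement.

\begin{rem}
Choose $\D$, $\D_m$, $\K_m$ and $d_c$ freely, as large and as widely separated
as desired. Condition (\ref{eq:ratio}) then holds for every
\[
k_c\ge d_c\,\lambda_{\max}(\D_m^{-1}\K_m).
\]
This is the assertion of \cite{kim} for scalar CoM gains, with an explicit
meaning for ``sufficiently large''. The threshold involves no plant parameter,
and none of the other gains has to be large.
\end{rem}

\begin{rem}
\label{rem:coupling}
Invertibility of $\N$ served only to exclude $\w=\bzero$. In that case,
(\ref{eq:mode1})--(\ref{eq:mode2}) make $\x$ an eigenvector of $\M_0$ with
$\N^T\x=\bzero$. Theorem~\ref{thm:main} thus holds whenever $\ker\N^T$
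contains no eigenvector of $\M_0$. This weaker assumption is necessary. If
$\M_0\mathbf{e}=\theta\mathbf{e}$ and $\N^T\mathbf{e}=\bzero$ with
$\mathbf{e}\ne\bzero$, then $z=\mathbf{e}^T\x_c$ obeys
$\theta\ddot z+\kappa z=0$ in the linearization, whatever the gains. So the
proof covers every platform that (\ref{eq:yaw})--(\ref{eq:law}) can stabilize
exponentially at all.
\end{rem}

\section{General Gain Matrices}
\label{sec:general}

This section examines the regime $\D_c,\K_c\gg\D_m,\K_m$ without assuming that
any gain is scalar. The method is the usual rescaling of root-locus branches.
Fix $\D,\D_m,\K_m$ and positive definite $\hat\D_c,\hat\K_c$, and let
\begin{align}
\D_c=\mu\hat\D_c,\qquad \K_c=\mu\hat\K_c
\label{eq:scale}
\end{align}
with $\mu$ large. Define
\begin{align*}
\tilde\D_m&=\N^{-T}\D_m\N^{-1},& \tilde\K_m&=\N^{-T}\K_m\N^{-1},\\
\E&=(\N\D\N^T)^{-1},& \W&=(\E\M_0)^{-1}\hat\D_c .
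\end{align*}
The two gain ratios are now compared in a direction $\vv\in\mathbb{C}^2$ by
$\Delta(\vv)=bc-ad$, where
\begin{align*}
a&=\vv^H\tilde\K_m\vv,& b&=\vv^H\tilde\D_m\vv,\\
c&=\vv^H\hat\K_c\vv,& d&=\vv^H\hat\D_c\vv .
\end{align*}

\begin{thm}
\label{thm:general}
Let $\N$ be invertible and let the CoM gains be given by (\ref{eq:scale}).
\begin{itemize}
\item[(i)] If $\tr\W>0$ and $\Delta>0$ at every eigenvector of
$\hat\K_c^{-1}\tilde\K_m$, then the target is locally exponentially stable for
all sufficiently large $\mu$.
\item[(ii)] If $\tr\W<0$, or if $\Delta<0$ at every eigenvector belonging to
some eigenvalue of $\hat\K_c^{-1}\tilde\K_m$, then the target is unstable for
all sufficiently large $\mu$.
\end{itemize}
\end{thm}

{\bf Proof.} With $\vv$ as in the previous proof, the nonzero solutions of
(\ref{eq:mode1}) are $\x=s^2\vv$, $\N\w=-(s^2\M_0+\kappa\I)\vv$ with
$\vv\ne\bzero$. Equation (\ref{eq:mode2}) becomes $\Q(s)\vv=\bzero$, where
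\begin{align*}
\Q(s)={}&(s^2\E+s\tilde\D_m+\tilde\K_m)(s^2\M_0+\kappa\I)\\
&+\mu s^2(s\hat\D_c+\hat\K_c).
\end{align*}
Since $\Q(0)=\kappa\tilde\K_m$, zero is not a root of $\det\Q$. Also, $\W$ is a
real $2\times2$ matrix with positive determinant, so the real parts of both of
its eigenvalues have the sign of $\tr\W$.

Take any sequence $\mu\to\infty$ with $\Q(s)\vv=\bzero$ and $|\vv|=1$. Along a
subsequence, $\vv\to\vv_0$ and one of three cases occurs.

\emph{Case 1: $s\to s_0\ne0$.} Dividing by $\mu$ gives
$(s_0\hat\D_c+\hat\K_c)\vv_0=\bzero$ in the limit. Hence $s_0$ is real and
negative.

\emph{Case 2: $|s|\to\infty$.} Dividing by $s^4$ gives
\[
(\E\M_0+o(1))\vv+(\mu/s)(\hat\D_c+o(1))\vv=\bzero .
\]
Multiplication by $\vv^H$ shows that $\mu/s$ has a finite limit $\eta$, and
then $\vv_0+\eta\W\vv_0=\bzero$. Hence $\eta\ne0$, and $-s/\mu$ tends to an
eigenvalue of $\W$.

\emph{Case 3: $s\to0$.} The equation $\vv^H\Q(s)\vv=0$ gives
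\begin{align*}
\mu s^2&=-\kappa\,\frac{a+bs+O(|s|^2)}{c+ds}\\
&=-\frac{\kappa a}{c}-\frac{\kappa\Delta(\vv)}{c^2}\,s+O(|s|^2).
\end{align*}
The error terms are uniform in $\mu$, because $a,b,c,d$ stay between fixed
positive bounds. Thus $\mu s^2\to-\kappa\nu$ with $\nu=\lim a/c$, and
$\Q(s)\vv=\bzero$ yields $\tilde\K_m\vv_0=\nu\hat\K_c\vv_0$. Dividing the last
display by $s$ and taking real parts, we obtain
\[
\Big(\mu+\frac{\kappa a}{c|s|^2}\Big)\re s
=-\frac{\kappa\Delta(\vv)}{c^2}+O(|s|).
\]
So $\re s$ eventually has the sign of $-\Delta(\vv_0)$, provided that this
number is nonzero.

Under the hypotheses of (i), all three cases give $\re s<0$ eventually. Roots
with $\re s\ge0$ therefore cannot occur for arbitrarily large $\mu$, and
Theorem~\ref{thm:indirect} proves (i).

For (ii), note that, locally uniformly in $\sigma\in\mathbb{C}$,
\begin{align*}
\mu^{-4}\Q(\mu\sigma)&\to\sigma^3\E\M_0(\sigma\I+\W),\\
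\Q(\sigma/\sqrt{\mu})&\to\kappa\tilde\K_m+\sigma^2\hat\K_c .
\end{align*}
Neither limit has an identically zero determinant. By Rouch\'e's theorem, each
zero of a limiting determinant is a limit of zeros of the determinant on the
left. If $\tr\W<0$, the first limit thus supplies a root with $\re s>0$ for all
large $\mu$. For each eigenvalue $\nu$ of $\hat\K_c^{-1}\tilde\K_m$, the second
supplies roots with $\mu s^2\to-\kappa\nu$. If $\Delta<0$ at all eigenvectors
for $\nu$, Case~3 shows that these roots have $\re s>0$ for all large $\mu$.
In both situations, Theorem~\ref{thm:indirect} gives instability. \QEDA

The nonzero vectors of a complex eigenspace form a connected set.
Theorem~\ref{thm:general} therefore leaves open only the borderline cases in
which $\tr\W=0$ or $\Delta$ vanishes at an eigenvector.

\begin{rem}
\label{rem:sharp}
Let $\D_m=d_m\I$, $\K_m=k_m\I$, $\hat\D_c=\hat d_c\I$ and
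$\hat\K_c=\hat k_c\I$. Then
\[
\Delta(\vv)=(\hat k_cd_m-\hat d_ck_m)\,|\N^{-1}\vv|^2|\vv|^2 .
\]
By Theorems~\ref{thm:main} and \ref{thm:general}(ii), condition
(\ref{eq:ratio}) is necessary and sufficient for local exponential stability
of these gains at all large $\mu$. This applies to (\ref{eq:bad}), and also to
the choice $\K_m=\I/\epsilon_1$, $\D_c=\K_c=\I/\epsilon_2$ in the sketch of
\cite{kim}. For any fixed $\D$, that choice is stable for every $\epsilon_2$
if $d_m\ge1/\epsilon_1$, and unstable for all small $\epsilon_2$ if
$d_m<1/\epsilon_1$.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

In this paper, the stability of the moving-mass controller of \cite{kim} was
reduced to the Routh--Hurwitz test for a cubic. With invertible coupling and
scalar CoM gains, the inequality $k_c\D_m\succeq d_c\K_m$ guarantees local
exponential stability of the platform, the masses and the arm together. Large
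and well-separated gains alone do not. For matrix CoM gains that are scaled up
together, stability was characterized apart from borderline cases. The size of
the region of attraction was not estimated.

\end{document}
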